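# A Certified Bernstein Inequality for Coupled Tensors with Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for coupled nuclear norms rest on the spectral norm of a random tensor, and spectral norms of tensors are NP-hard to compute. We prove a Bernstein inequality for a semidefinite relaxation of the coupled spectral norm. It holds for any number of tensors, any pattern of shared modes, and sums of independent, centered, bounded tensors with arbitrary covariance. The relaxation has size polynomial in the number of entries and does not depend on the covariance. Up to logarithmic factors and a polynomial in the order, the bound consists of a variance term for each mode, the size of one summand, and $\|C\|_{\rm F}^{1/2}$ for each covariance $C$. For a single Gaussian tensor with any Kronecker product covariance, the bound is tight for our basic relaxation up to these factors. Under the rectangular tensor PCA conjecture, no polynomial-time certificate improves it in this case by a fixed power of the dimension. As a consequence, we obtain polynomial-time excess risk bounds for coupled completion with convex Lipschitz losses, arbitrary sampling distributions and arbitrary bounded side features.

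## 1 Introduction

This paper asks which guarantees for coupled tensor completion can be obtained in polynomial time. In coupled completion, several partially observed tensors have modes in common, such as users or locations, and their missing entries are predicted together.

Wimalawarne and Mamitsuka (2018) proposed coupled nuclear norms for this task. Their excess risk bound grows like $\sqrt n$ in the mode dimension $n$, whereas the bound for unfolding-based coupled norms grows like $n^{(K-1)/2}$ for $K$-mode tensors (Wimalawarne et al., 2018). The main step is an estimate for the coupled spectral norm of two tensors with independent entries. However, tensor spectral and nuclear norms are NP-hard to compute (Hillar and Lim, 2013; Friedland and Lim, 2018), and the approximation used in their algorithm is not shown to solve the completion model. They list computationally feasible methods, and the analysis of more than two tensors, as open directions.

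For matrices, one tool handles such questions. The matrix Bernstein inequality bounds a computable norm for every sum of independent bounded matrices, so it covers nonuniform sampling, side features and correlated noise at once. For tensors, efficient certificates that beat unfolding have been derived one random model at a time.

We prove a general inequality for tensors. Let $\mathcal G$ be a sum of independent centered tensors of Frobenius norm at most $L$, and let $C$ be its covariance. A fixed semidefinite program gives an upper bound on the spectral norm of $\mathcal G$ whose expectation is
$$
\tilde O\big(\sigma+\|C\|_{\rm F}^{1/2}+L\big).
$$
Here $\sigma^2$ is at most the largest norm of a one-mode partial trace of $C$. For matrices, this is the usual Bernstein variance. Nothing is assumed about the dependence among the entries of a summand. For coupled tensors, the variances belonging to a shared mode add under one square root.

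The main new step is a splitting of an arbitrary covariance. After one matrix-like part per mode is removed, the rest divides into polylogarithmically many parts. Each of these can be certified at the scale $\|C\|_{\rm F}^{1/2}$ once it is suitably reshaped as a three-way tensor.

Our notation is as follows. Each mode $v\in V$ has dimension $n_v\ge2$. Each tensor $e\in E$ uses between $2$ and $K$ modes, and we also write $e$ for its set of modes. Different tensors may use the same modes. Put $H_e=\bigotimes_{v\in e}\mathbb R^{n_v}$, $N=\sum_e\dim H_e$ and $\ell=1+\ln N$. The mode-$v$ unfolding of $\mathcal T$ is $T_{(v)}$, with $n_v$ rows.

For an operator on a tensor product, $\operatorname{tr}_I$ and $\Gamma_I$ denote the partial trace and partial transpose over the modes in $I$. Thus a centered $\mathcal G\in H_e$ with covariance $C$ satisfies
$$
\mathbb E\,G_{(v)}^\top G_{(v)}=\operatorname{tr}_vC,\qquad \mathbb E\,G_{(v)}G_{(v)}^\top=\operatorname{tr}_{e\setminus v}C .
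$$
The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm F}$. An operator on some modes acts as the identity on the others, and its rank is computed before this extension. The letter $c$ denotes positive absolute constants. The notation $\tilde O$ hides powers of $\ell$ and factors depending on $K$.

## 2 Review of Bounds for Random Tensors

### 2.1 Bounds without Certificates

Nguyen et al. (2015) bounded the spectral norm of tensors with independent entries. Sharper results are due to Boedihardjo (2024), Lin and Lu (2026), and Dai and Wang (2026). Latała (2006), Bandeira et al. (2024) and Aden-Ali (2025) treat Gaussian or subgaussian series with general coefficients. These estimates concern the spectral norm itself and do not provide a tractable convex set with the same complexity.

For independent entries with variances $b_s^2$, our term $\|C\|_{\rm F}^{1/2}$ equals $(\sum_s b_s^4)^{1/4}$. This is the fourth-moment term in the matrix inequality of Latała (2005).

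### 2.2 Bounds with Certificates

Applying Cauchy–Schwarz in one mode and then exchanging indices is a standard step in the refutation of random formulas (Coja-Oghlan et al., 2007; Allen et al., 2015). It gives certificates for i.i.d. Gaussian tensors (Hopkins et al., 2015) and for sums of random rank-one tensors (Ge and Ma, 2015). It also underlies completion from about $n^{3/2}$ uniformly sampled entries (Barak and Moitra, 2016; Potechin and Steurer, 2017; Foster and Risteski, 2019).

We use this step as well. We control the resulting random matrix by iterating matrix concentration, a method of Haagerup and Pisier (1993) developed by Bandeira et al. (2025).

Semirandom refutation (Abascal et al., 2021; Guruswami et al., 2022) allows arbitrary positions with independent signs, and optimizes over the Boolean cube. Its proofs divide a hypergraph according to degrees. Our splitting plays a similar role for unit vectors and dependent entries, where there is no preferred basis. Its sweep through the modes resembles the tensor-train SVD (Oseledets, 2011).

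## 3 Proposed Method: Semidefinite Coupled Nuclear Norms

Let $\mathsf A$ be the convex hull of the families
$$
\Big(\gamma_e\bigotimes_{v\in e}x_v\Big)_{e\in E},\qquad \|x_v\|_2=1,\quad|\gamma_e|\le1 .
$$
We call $\mathsf A$ the coupled nuclear ball. Zero coefficients allow unshared components. Its dual norm is the coupled spectral norm
$$
\|\mathcal G\|_{\rm csp}=\max_{\|x_v\|_2=1}\sum_e\Big|\Big\langle\mathcal G_e,\bigotimes_{v\in e}x_v\Big\rangle\Big| .
$$
For one tensor, these are the nuclear ball and the spectral norm. The two-tensor classes of Wimalawarne and Mamitsuka (2018), including the latent ones, lie in $2\mathsf A$ once each tensor is divided by its total nuclear radius.

To relax $\mathsf A$, define for $v\in e$ a set of operators on the modes $e\setminus v$:
$$
\mathsf R_{e,v}=\{\rho\succeq0:\ \|\rho^{\Gamma_I}\|_{\rm tr}\le1\text{ for all }I\subseteq e\setminus v\}.
$$
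Constraints of this kind originate in entanglement theory (Rains, 2001). A compact convex set $\mathsf S_{e,v}\subseteq\mathsf R_{e,v}$ is *admissible* if it contains $\bigotimes_{w\in e\setminus v}x_wx_w^\top$ for all unit vectors $x_w$. We use two choices:

- The *basic* choice is $\mathsf S_{e,v}=\mathsf R_{e,v}$.
- The *sum-of-squares* choice consists of the matrices $\tilde{\mathbb E}\bigotimes_{w\in e\setminus v}x_wx_w^\top$, where $\tilde{\mathbb E}$ is a pseudo-expectation of degree $2(|e|-1)$ on the product of unit spheres. These matrices are positive semidefinite, have trace one, and are fixed by every $\Gamma_I$.

Let $\mathsf B$ be the set of families $(\mathcal W_e)$ for which there are matrices $U_v$ with $\operatorname{tr}U_v\le1$, and $\rho_{e,v}\in\mathsf S_{e,v}$, such that
$$
\begin{pmatrix}U_v&W_{e,(v)}\\ W_{e,(v)}^\top&\rho_{e,v}\end{pmatrix}\succeq0\qquad\text{for all }e\in E,\ v\in e. \tag{1}
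$$
The tensors are coupled through $U_v$, which is common to all tensors that use mode $v$.

The set $\mathsf B$ is symmetric and convex. Taking $U_v=x_vx_v^\top$ and $\rho_{e,v}=\bigotimes_{w\in e\setminus v}x_wx_w^\top$ shows that $\mathsf A\subseteq\mathsf B$. Hence, for every input,
$$
\|\mathcal G\|_{\rm sdp}:=\max_{\mathcal W\in\mathsf B}\sum_e\langle\mathcal G_e,\mathcal W_e\rangle\ \ge\ \|\mathcal G\|_{\rm csp}.
$$

### 3.1 The Coupled Completion Model

An example for tensor $e$ is a pair $(\mathcal X,y)$ with $\mathcal X\in H_e$ and $\|\mathcal X\|_{\rm F}\le1$. For an observed entry, $\mathcal X$ is a standard basis tensor. With side information, it may be the outer product of the feature vectors of the indices.

Suppose tensor $e$ has $m_e$ training examples, and let $m=\sum_em_e$. Given radii $\lambda_e>0$, write $\lambda\mathsf B=\{(\lambda_e\mathcal W_e):\mathcal W\in\mathsf B\}$, and define $\lambda\mathsf A$ likewise. We solve
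$$
\min_{\mathcal W\in\lambda\mathsf B}\ \frac1m\sum_e\sum_{t=1}^{m_e}\psi\big(\langle\mathcal W_e,\mathcal X_{e,t}\rangle,y_{e,t}\big), \tag{2}
$$
where $\psi$ is convex and $\Lambda$-Lipschitz in its first argument. Appendix B shows that (2) is solvable in polynomial time. The solution need not have low rank.

## 4 Theoretical Analysis

Fix an admissible choice. For $C\succeq0$ on $H_e$, define
$$
\sigma_v(C)^2=\max_{\rho\in\mathsf S_{e,v}}\langle\rho,\operatorname{tr}_vC\rangle\ \le\ \|\operatorname{tr}_vC\| .
$$
Equality holds when $C$ is diagonal or a Kronecker product, because $\operatorname{tr}_vC$ then has a top eigenvector of product form. For independent entries, $\sigma_v(C)^2$ is the largest total variance of a mode-$v$ fiber.

The following is our main result. Proofs of the theorems are in Appendix C.

**Theorem 1.** *Let $\mathcal G_e=\sum_t\mathcal Z_{e,t}$ be finite sums, where all the $\mathcal Z_{e,t}\in H_e$ are independent and centered, and $\|\mathcal Z_{e,t}\|_{\rm F}\le L_e$. Let $C_e$ be the covariance of $\mathcal G_e$. Then*
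$$
\mathbb E\|\mathcal G\|_{\rm sdp}\le c\sqrt\ell\,\sum_{v}\Big(\sum_{e\ni v}\sigma_v(C_e)^2\Big)^{1/2}+cK^2\ell^3\sum_e\Big(\|C_e\|_{\rm F}^{1/2}+L_e\Big). \tag{3}
$$
*For $u>0$, with probability at least $1-\exp(-u)$,*
$$
\|\mathcal G\|_{\rm sdp}\le2\,\mathbb E\|\mathcal G\|_{\rm sdp}+\Big(2u\sum_e\|C_e\|\Big)^{1/2}+4u\max_eL_e .
$$
*Inequality (3) also holds, with $L_e=0$, for independent centered Gaussian tensors with arbitrary covariances.*

If $q$ similar tensors share a mode, that mode's contribution to the first sum grows like $\sqrt q$. Treating the tensors separately would give a factor $q$.

The next theorem gives lower bounds corresponding to the two sums.

**Theorem 2.**

*(a) Let the $\mathcal G_e$ be independent centered Gaussian tensors with $C_e=\kappa_e\bigotimes_{v\in e}\Sigma_v$, where $\kappa_e\ge0$ and $\Sigma_v\succeq0$. Then*
$$
\mathbb E\|\mathcal G\|_{\rm csp}\ge\frac cK\sum_v\Big(\sum_{e\ni v}\sigma_v(C_e)^2\Big)^{1/2}.
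$$

*(b) For a single centered random tensor with any covariance $C$, the basic relaxation satisfies*
$$
\mathbb E\|\mathcal G\|_{\rm sdp}^2\ge\tau(C):=\max\Big\{\Big\langle C,\bigotimes_vM_v\Big\rangle:\ M_v\succeq0,\ \|M_v\|_{\rm F}\le1\Big\}.
$$

*(c) For a single centered Gaussian tensor with $C=\bigotimes_v\Sigma_v$, put*
$$
\Theta(C)=\max_v\Big(\operatorname{tr}\Sigma_v\prod_{w\ne v}\|\Sigma_w\|\Big)^{1/2}+\prod_v\|\Sigma_v\|_{\rm F}^{1/2}.
$$
*The basic relaxation satisfies $c^{-1}\Theta(C)\le\mathbb E\|\mathcal G\|_{\rm sdp}\le cK^2\ell^3\,\Theta(C)$.*

To extend (c) to all efficient certificates, we assume the rectangular form of the usual conjecture for tensor PCA (Montanari and Richard, 2014). The cubical case is supported by sum-of-squares lower bounds (Hopkins et al., 2017).

**Conjecture (rectangular tensor PCA).** Fix $K\ge3$ and $\varepsilon>0$. Consider any sequence of dimensions with $r_1\cdots r_K\le N$ and $N\to\infty$. No algorithm running in time polynomial in $N$ distinguishes, with constant advantage, a standard Gaussian $r_1\times\dots\times r_K$ tensor from such a tensor plus
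$$
N^{-\varepsilon}(r_1\cdots r_K)^{1/4}\,x_1\otimes\dots\otimes x_K ,
$$
where the $x_k$ are independent uniform unit vectors.

**Theorem 3.** *Assume the conjecture, and fix $K\ge3$ and $\varepsilon>0$. Take any polynomial-time computable sequence of covariances $C=\bigotimes_{v=1}^K\Sigma_v\neq0$ with $N\to\infty$. No polynomial-time algorithm that always outputs an upper bound on the spectral norm can output at most $N^{-\varepsilon}\Theta(C)$ with probability at least $3/4$ on centered Gaussian input of covariance $C$.*

Only Theorem 3 uses the conjecture.

We now turn to completion, in two sampling models. In the *i.i.d. model*, all examples are independent, and those for tensor $e$ have an arbitrary law $\mathcal D_e$. In the *transductive model* (Shamir and Shalev-Shwartz, 2014), tensor $e$ has an arbitrary list of $2m_e$ examples. The lists are split independently and uniformly into training and test halves, and $\mathcal D_e$ is uniform on the list. Put
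$$
\mathcal L(\mathcal W)=\sum_e\frac{m_e}m\,\mathbb E_{\mathcal D_e}\psi(\langle\mathcal W_e,\mathcal X\rangle,y),\qquad M_e=\mathbb E_{\mathcal D_e}\operatorname{vec}(\mathcal X)\operatorname{vec}(\mathcal X)^\top .
$$
Let $\mathcal L_{\rm Test}$ be $\mathcal L$ in the first model and the average test loss in the second.

**Theorem 4.** *In either model, a solution $\hat{\mathcal W}$ of (2) satisfies*
$$
\mathbb E\mathcal L_{\rm Test}(\hat{\mathcal W})-\min_{\mathcal W\in\lambda\mathsf A}\mathcal L(\mathcal W)\le\frac{c\Lambda}m\Bigg[\sqrt\ell\sum_v\Big(\sum_{e\ni v}\lambda_e^2m_e\sigma_v(M_e)^2\Big)^{1/2}+K^2\ell^3\sum_e\lambda_e\Big(\sqrt{m_e\|M_e\|_{\rm F}}+1\Big)\Bigg].
$$

The estimator does not need to know $\mathcal D_e$ or $M_e$, and no model is assumed for the labels.

## 5 Examples

For simplicity, we take $\Lambda=1$, a target excess risk $\epsilon\le1$, and one $K$-mode tensor of side $n$. For a fixed number of coupled tensors, the bounds combine with weights $m_e/m$.

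### 5.1 Arbitrary Sampling

Suppose entries are drawn from a distribution $p$, and let $f(p)$ be the largest mass of a fiber. Then $M=\operatorname{diag}(p)$, and the excess risk is
$$
\tilde O\Big(\lambda\sqrt{(f(p)+\|p\|_2)/m}+\lambda/m\Big).
$$

Next suppose $\mathcal X$ is uniform on any orthonormal family $S$ of tensors, such as a set of entries, Fourier modes or wavelets. Then $\sigma_v(M)^2\le n/|S|$ and $\|M\|_{\rm F}=|S|^{-1/2}$. For $\lambda=R\sqrt{|S|}$ with $R\ge1$, it suffices to have
$$
m=\tilde O\big(R^2(n+\sqrt{|S|})/\epsilon^2\big).
$$
When $S$ is the set of all entries, this gives the $n^{K/2}$ scaling of Barak and Moitra (2016).

### 5.2 Dependent Side Features

Let $\mathcal X=\phi_1\otimes\dots\otimes\phi_K$ with $\|\phi_v\|_2\le1$. Assume that each feature vector is subgaussian: for a constant $\kappa$,
$$
\mathbb E\langle\phi_v,x\rangle^{2j}\le(\kappa j/n)^j\|x\|_2^{2j}\qquad\text{for all }x\text{ and all }j\ge1 .
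$$
The joint law is arbitrary, and the features may even coincide. With an independent copy $\phi'$, Hölder's inequality gives
$$
\|M\|_{\rm F}^2=\mathbb E\prod_v\langle\phi_v,\phi_v'\rangle^2\le(\kappa K/n)^K .
$$

Diakonikolas et al. (2025) proved that, under this moment condition, $(c\kappa j/n)^j\|x\|_2^{2j}-\mathbb E\langle\phi_v,x\rangle^{2j}$ is a sum of squares. (Multiplying $\phi_v$ by a random sign centers it without changing these moments.) By Hurwitz's classical proof of the AM–GM inequality, so is $j^{-1}\sum_{i\le j}a_i^{2j}-\prod_{i\le j}a_i^2$. Taking $j=K-1$, the sum-of-squares choice has $\sigma_v(M)^2\le(c\kappa K/n)^{K-1}$.

For $\lambda=Rn^{K/2}$ with $R\geq1$, it follows that $\tilde O(R^2n^{K/2}/\epsilon^2)$ examples suffice.

### 5.3 Correlated Noise

Let $\mathcal Y=\beta\mathcal T+\mathcal G$, where $\mathcal T$ is a unit rank-one tensor, $\beta>0$, and $\mathcal G$ is as in Theorem 1. Let $\hat{\mathcal W}$ maximize $\langle\mathcal Y,\mathcal W\rangle$ over $\mathsf B$. Comparing with $\mathcal T$ gives $\beta(1-\langle\mathcal T,\hat{\mathcal W}\rangle)\le2\|\mathcal G\|_{\rm sdp}$. Since $\|\hat{\mathcal W}\|_{\rm F}\le1$,
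$$
\mathbb E\|\hat{\mathcal W}-\mathcal T\|_{\rm F}^2\le\tilde O\Big(\big(\max_v\sigma_v(C)+\|C\|_{\rm F}^{1/2}+L\big)/\beta\Big).
$$
For Gaussian noise with $C=\mathrm{Id}$, this is the $n^{K/4}$ threshold of Hopkins et al. (2015). Here the covariance may be arbitrary and unknown.

## 6 Conclusion and Future Work

One semidefinite relaxation satisfies a Bernstein inequality for every covariance and every coupling pattern. This gives efficient risk bounds for any number of coupled tensors under arbitrary sampling.

The bound is not tight in every instance. A diagonal tensor with $n$ random signs has $\|C\|_{\rm F}^{1/2}=n^{1/4}$, although an unfolding certifies that its norm is $1$. We do not know whether higher-degree relaxations allow $\|C\|_{\rm F}$ to be replaced by $\tau(C)$. We also do not claim that the second sum in (3) is optimal when the number of tensors grows.

# Appendix

## A Dual Bounds for the Relaxation

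For $\mathcal T\in H_e$, define the norm $|\mathcal T|_e=\max_{\mathcal W\in\mathsf B}\langle\mathcal T,\mathcal W_e\rangle$.

**Lemma 1.** *Let $\mathcal W\in\mathsf B$ with matrices $U_v,\rho_{e,v}$ as in (1), and let $v\in e$. Then $\|\mathcal W_e\|_{\rm F}\le1$, and the following hold.*

*(a) For every $\Delta\succ0$,*
$$
\langle\mathcal T,\mathcal W_e\rangle\le\|U_v^{1/2}T_{(v)}\Delta^{-1/2}\|_{\rm F}\,\langle\rho_{e,v},\Delta\rangle^{1/2}.
$$

*(b) If $T_{(v)}^\top T_{(v)}=P+Q$ and $B\subseteq e\setminus v$, then $|\mathcal T|_e^2\le\|P\|+\|Q^{\Gamma_B}\|$.*

*Proof.* Drop the subscripts. By (1), $W=U^{1/2}O\rho^{1/2}$ for some $O$ with $\|O\|\le1$. In particular, $\|W\|_{\rm F}\le1$. Moreover,
$$
\langle T,W\rangle=\langle U^{1/2}T\Delta^{-1/2},O\rho^{1/2}\Delta^{1/2}\rangle=\langle T\rho^{1/2},U^{1/2}O\rangle .
$$
Cauchy–Schwarz applied to the middle expression gives (a). Applied to the last, it gives
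$$
\langle T,W\rangle^2\le\langle\rho,T^\top T\rangle=\langle\rho,P\rangle+\langle\rho^{\Gamma_B},Q^{\Gamma_B}\rangle .
$$
Both $\rho$ and $\rho^{\Gamma_B}$ have trace norm at most one, which proves (b). ∎

## B Optimization

A symmetric matrix has trace norm at most one exactly when it equals $Y_+-Y_-$ with $Y_\pm\succeq0$ and $\operatorname{tr}(Y_++Y_-)\le1$. Each $\mathsf R_{e,v}$ has $2^{|e|-1}\le N$ such constraints. The basic set $\mathsf B$ therefore has a semidefinite representation of size polynomial in $N$.

This representation is bounded. It is strictly feasible, with inverse-polynomial margin, at $\mathcal W=0$ with $U_v$ and $\rho_{e,v}$ multiples of the identity of trace $1/2$. Given values and subgradients of $\psi$, the ellipsoid method solves (2), or computes $\|\cdot\|_{\rm sdp}$, to accuracy $\delta$ in time polynomial in $N$, the input size and $\ln(1/\delta)$.

For fixed $K$, the same holds for the sum-of-squares choice. There one works modulo the sphere equations and uses the moments of the uniform measure as an interior point.

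## C Proofs of the Theorems

### C.1 Expectation of the Relaxed Coupled Spectral Norm

We use two standard matrix inequalities. Let $S_t$ be independent centered matrices with dimensions at most $N^2$, and put
$$
\nu=\max\Big\{\Big\|\sum_t\mathbb ES_tS_t^\top\Big\|,\Big\|\sum_t\mathbb ES_t^\top S_t\Big\|\Big\}.
$$
Tropp (2016, Theorem I) gives
$$
\mathbb E\Big\|\sum_tS_t\Big\|\le c\sqrt{\ell\nu}+c\ell\big(\mathbb E\max_t\|S_t\|^2\big)^{1/2}. \tag{4}
$$
If $\|S_t\|\le R$, integrating the matrix Bernstein tail (Tropp, 2012) gives
$$
\Big(\mathbb E\Big\|\sum_tS_t\Big\|^\ell\Big)^{1/\ell}\le c\sqrt{\ell\nu}+c\ell R. \tag{5}
$$
Note that $\ell\ge2$.

#### C.1.1 Three-Way Tensors

Fix a tensor $e$ and a partition $e=A\sqcup\{v\}\sqcup B$, in which $A$ or $B$ may be empty. Write entries as $X[a,k,b]$ accordingly. Define the bilinear map $X\,\square\,Y=(X_{(v)}^\top Y_{(v)})^{\Gamma_B}$. Its entries are
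$$
(X\,\square\,Y)[(a,b'),(a',b)]=\sum_kX[a,k,b]\,Y[a',k,b'].
$$

**Lemma 2.** *Let $(X_i)$ and $(Y_j)$ be finite families of tensors. Put $C=\sum_i\operatorname{vec}(X_i)\operatorname{vec}(X_i)^\top$, and define $C'$ from $(Y_j)$ in the same way. Form a block matrix from the $X_i\,\square\,Y_j$ by assigning each of $i,j$ to the rows or the columns. Its squared norm is bounded as follows.*

| $i$ | $j$ | bound |
|---|---|---|
| rows | columns | $\Vert\operatorname{tr}_AC\Vert\,\Vert\operatorname{tr}_AC'\Vert$ |
| columns | rows | $\Vert\operatorname{tr}_BC\Vert\,\Vert\operatorname{tr}_BC'\Vert$ |
| rows | rows | $\Vert\operatorname{tr}_AC\Vert\,\Vert\operatorname{tr}_{v\cup B}C'\Vert$ |
| columns | columns | $\Vert\operatorname{tr}_{v\cup B}C\Vert\,\Vert\operatorname{tr}_AC'\Vert$ |

*Proof.* Regard $(X_i)$ as one array, and denote a flattening by listing its row and column indices. Computing Gram matrices gives
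$$
\|X[ai\,|\,kb]\|^2=\|\operatorname{tr}_AC\|,\quad\|X[ka\,|\,bi]\|^2=\|\operatorname{tr}_BC\|,\quad\|X[a\,|\,kbi]\|^2=\|\operatorname{tr}_{v\cup B}C\|,
$$
and likewise for $Y$.

The block matrix has entries $\sum_kX[\alpha,k,\alpha']\,Y[\beta,k,\beta']$, with rows $(\alpha,\beta)$ and columns $(\alpha',\beta')$. Here $\alpha,\alpha',\beta,\beta'$ contain $a,b,b',a'$ respectively, and $i,j$ are attached according to the assignment. Up to reordering of indices, the matrix equals both of the products
$$
(X[\alpha\,|\,k\alpha']\otimes\mathrm{Id}_\beta)(\mathrm{Id}_{\alpha'}\otimes Y[k\beta\,|\,\beta']),\qquad
(\mathrm{Id}_\alpha\otimes Y[\beta\,|\,k\beta'])(X[k\alpha\,|\,\alpha']\otimes\mathrm{Id}_{\beta'}).
$$
The second product gives the second line of the table. The first product gives the other three. ∎

Call a covariance $C$ on $H_e$ *$d$-balanced* if, for some partition $e=A\sqcup\{v\}\sqcup B$,
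$$
\|\operatorname{tr}_AC\|,\ \|\operatorname{tr}_vC\|,\ \|\operatorname{tr}_BC\|\le d,\qquad\|\operatorname{tr}_AC\|\,\|\operatorname{tr}_{v\cup B}C\|\le d^2 .
$$

**Lemma 3.** *Let $G=\sum_tZ_t$ have independent centered summands in $H_e$ with $\|Z_t\|_{\rm F}\le L$. If its covariance $C$ is $d$-balanced, then $\mathbb E|G|_e\le c(\sqrt{\ell d}+\ell L)$.*

*Proof.* By increasing $d$ or $L$, we may assume $d=\ell L^2>0$. Put $P=\sum_tZ_{t,(v)}^\top Z_{t,(v)}$. Lemma 1(b) gives
$$
|G|_e^2\le\|P\|+\Big\|\sum_{s\ne t}Z_s\,\square\,Z_t\Big\| .
$$
We show that the right side has expectation at most $c\ell d$.

We have $\mathbb EP=\operatorname{tr}_vC$. The centered summands of $P$ have norm at most $L^2$, and their variance parameter is at most $L^2d$. So (5) gives $\mathbb E\|P\|\le cd$.

*Decoupling.* Let $G'=\sum_tZ_t'$ be an independent copy of $G$, and write $G_I=\sum_{t\in I}Z_t$. For a uniformly random index set $I$,
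$$
\sum_{s\ne t}Z_s\,\square\,Z_t=4\,\mathbb E_I\,[G_I\,\square\,G_{I^c}].
$$
For fixed $I$, the matrix in brackets has the law of $G_I\,\square\,G'_{I^c}$. The latter is the conditional expectation of $G\,\square\,G'$ given $(Z_s)_{s\in I}$ and $(Z'_t)_{t\notin I}$. By Jensen's inequality, it suffices to show $\mathbb E\|G\,\square\,G'\|\le c\ell d$.

Write $C=\sum_{i\le N}\operatorname{vec}(X_i)\operatorname{vec}(X_i)^\top$. For every linear matrix-valued map $f$,
$$
\sum_t\mathbb Ef(Z_t)f(Z_t)^\top=\sum_if(X_i)f(X_i)^\top .
$$
Thus $\sqrt\nu$ for the sum $\sum_tf(Z_t)$ is the larger of the norms of the block row and the block column formed by the $f(X_i)$.

Let $B_1(Y)$ and $B_2(Y)$ be the block row and block column formed by the $X_i\,\square\,Y$. Applying (4) conditionally on $G'$, and then Jensen's inequality, gives
$$
\mathbb E\|G\,\square\,G'\|\le c\sqrt\ell\sum_{r=1}^2\mathbb E\|B_r(G')\|+c\ell\big(\mathbb E\max_s\|Z_s\,\square\,G'\|^2\big)^{1/2}. \tag{6}
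$$

*The first term of (6).* For a family consisting of one tensor $Y$, every partial trace of $C'$ has norm at most $\|Y\|_{\rm F}^2$, and the index $j$ may be assigned to either side. The first two lines of Lemma 2 therefore give $\|B_r(Z_t')\|\le\sqrt d\,L$. All four lines, with both families equal to $(X_i)$, give $\nu\le d^2$ for the sum $\sum_tB_r(Z_t')$. By (5),
$$
\mathbb E\|B_r(G')\|\le c\sqrt\ell\,d+c\ell\sqrt d\,L\le c\sqrt\ell\,d .
$$

*The second term of (6).* Fix a tensor $X$. By Lemma 2, the sum $\sum_tX\,\square\,Z_t'$ has $\nu\le d\|X\|_{\rm F}^2$, and its summands have norm at most $L\|X\|_{\rm F}$. Hence (5) gives
$$
(\mathbb E\|X\,\square\,G'\|^\ell)^{1/\ell}\le c\sqrt{\ell d}\,\|X\|_{\rm F}.
$$
Also $\operatorname{tr}C\le N\|\operatorname{tr}_vC\|\le N\ell L^2$, so
$$
\sum_s\mathbb E\|Z_s\|_{\rm F}^\ell\le L^{\ell-2}\operatorname{tr}C\le N\ell L^\ell .
$$
It follows that
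$$
\big(\mathbb E\max_s\|Z_s\,\square\,G'\|^2\big)^{1/2}\le\Big(\sum_s\mathbb E\|Z_s\,\square\,G'\|^\ell\Big)^{1/\ell}\le c\sqrt{\ell d}\,L\,(N\ell)^{1/\ell}\le cd .
$$
Both terms of (6) are thus at most $c\ell d$. ∎

#### C.1.2 Splitting a Covariance

We use three elementary facts about partial traces and the positive semidefinite order.

First, $\operatorname{tr}_I$ commutes with conjugation by an operator on modes outside $I$. Conjugating by a projector on such modes therefore cannot increase $\|\operatorname{tr}_IC\|$.

Second, let $\Pi$ be an orthogonal projector on a set of modes containing $I$, and let $0\preceq C\preceq\mu\,\mathrm{Id}$. Then
$$
\|\operatorname{tr}_I(\Pi C\Pi)\|\le\mu\operatorname{rank}\Pi. \tag{7}
$$
Indeed, $\Pi C\Pi\preceq\mu\,\Pi\otimes\mathrm{Id}$, and $\|\operatorname{tr}_I\Pi\|\le\operatorname{tr}\Pi$. This bound lets us project on overlapping sets of modes without losing control of the partial traces.

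Third, for $C\succeq0$, Cauchy–Schwarz gives
$$
\Big(\sum_{i=1}^rT_i\Big)C\Big(\sum_{i=1}^rT_i\Big)^\top\preceq r\sum_{i=1}^rT_iCT_i^\top. \tag{8}
$$

**Lemma 4.** *Let $h\ge1$, and let $C$ on $H_e$ satisfy $0\preceq C\preceq\mathrm{Id}$, $\operatorname{tr}C\le h^2$, and $\|\operatorname{tr}_vC\|\le h$ for all $v\in e$. Then the identity is a sum of at most $K(2+\log_2h)$ contractions $T$, each with $TCT^\top$ being $4h$-balanced.*

*Proof.* Number the modes $1,\dots,|e|$. We construct projectors $P_k$ on the first $k$ modes, starting from the scalar $P_0=1$. Given $P_{k-1}$, let $P_k$ be the spectral projector of
$$
(P_{k-1}\otimes\mathrm{Id})(\operatorname{tr}_{>k}C)(P_{k-1}\otimes\mathrm{Id})
$$
onto its eigenvalues greater than $h$. This operator has trace at most $h^2$, so $\operatorname{rank}P_k\le h$. Also $P_k\preceq P_{k-1}\otimes\mathrm{Id}$, and $P_{|e|}=0$ because $\|C\|\le h$. Hence the operators
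$$
Q_k=P_{k-1}\otimes\mathrm{Id}-P_k,\qquad 1\le k\le|e|,
$$
are projectors that sum to the identity on $H_e$.

Fix $k$. Let $A$ be the modes before $k$, let $B$ be those after $k$, and put $C_k=Q_kCQ_k$. By the choice of $P_k$,
$$
\|\operatorname{tr}_BC_k\|=\|Q_k(\operatorname{tr}_BC)Q_k\|\le h .
$$
By (8), the first fact, and (7),
$$
\|\operatorname{tr}_kC_k\|\le2\|\operatorname{tr}_k(P_{k-1}CP_{k-1})\|+2\|\operatorname{tr}_k(P_kCP_k)\|\le2h+2h .
$$

The operator $\omega=\operatorname{tr}_{k\cup B}C_k$ acts on the modes $A$. It is supported on the range of $P_{k-1}$ and has trace at most $h^2$. Within that range, let $O_0$ be its spectral projector for $[0,h]$. For $1\le i\le\lceil\log_2h\rceil$, let $O_i$ be its spectral projector for $(2^{i-1}h,2^ih]$. Then
$$
\sum_iO_i=P_{k-1},\qquad\operatorname{rank}O_i\le\min\{h,\,2^{1-i}h\}.
$$

Put $C_{k,i}=O_iC_kO_i$. Since $O_i$ acts only on $A$, the bounds on $\operatorname{tr}_B$ and $\operatorname{tr}_k$ persist. By (7) and the definition of $O_i$,
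$$
\|\operatorname{tr}_AC_{k,i}\|\le\min\{h,2^{1-i}h\},\qquad\|\operatorname{tr}_{k\cup B}C_{k,i}\|=\|O_i\omega O_i\|\le2^ih .
$$
The product of these two norms is at most $2h^2$, so $C_{k,i}$ is $4h$-balanced. Finally, $\sum_iO_iQ_k=Q_k$, so the contractions $O_iQ_k$ sum to the identity. ∎

The next lemma removes all assumptions on $C$.

**Lemma 5.** *Let $C\succeq0$ be nonzero on $H_e$, and put $F=\|C\|_{\rm F}$. There are linear maps with*
$$
\mathrm{Id}=\sum_{v\in e}\Phi_v+\sum_\alpha\Psi_\alpha
$$
*that have the following properties.*

*(a) For every $v\in e$,*
$$
\|\Phi_v\|\le c\sqrt\ell,\qquad\operatorname{tr}_v(\Phi_vC\Phi_v^\top)\preceq\operatorname{tr}_vC,\qquad\|\operatorname{tr}_{e\setminus v}(\Phi_vC\Phi_v^\top)\|\le c\ell F .
$$

*(b) There are at most $cK\ell^2$ maps $\Psi_\alpha$. Each has norm at most $K$, and $\Psi_\alpha C\Psi_\alpha^\top$ is $8K^2F$-balanced.*

*Proof.* Put $J=\lceil\frac12\log_2N\rceil$. For $0\le j\le J$, put $\mu_j=2^{-j}F$ and $h_j=2^{j+1}$. Let $D_j$ be the spectral projector of $C$ for $(\mu_j/2,\mu_j]$ if $j<J$, and for $[0,\mu_J]$ if $j=J$. These projectors sum to the identity. The operators $C_j=D_jCD_j$ satisfy
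$$
\|C_j\|\le\mu_j,\qquad\operatorname{tr}C_j\le\mu_jh_j^2,\qquad\mu_jh_j=2F .
$$
The trace bound follows from $\operatorname{tr}C_j\le2F^2/\mu_j$ for $j<J$, and from $\operatorname{tr}C_J\le N\mu_J$.

Let $\Pi_{j,v}$ be the spectral projector of $\operatorname{tr}_vC_j$ onto its eigenvalues greater than $2F$. It acts on the modes $e\setminus v$ and has rank at most $h_j$. Define
$$
\Phi_v=\sum_j\Pi_{j,v}D_j,\qquad R_j=\Big(\mathrm{Id}-\sum_{v\in e}\Pi_{j,v}\Big)D_j .
$$
Then $\sum_v\Phi_v+\sum_jR_j=\mathrm{Id}$.

(a) The $D_j$ are mutually orthogonal and commute with $C$. Hence $\|\Phi_v\|\le\sqrt{J+1}$, and
$$
\Phi_vC\Phi_v^\top=\sum_j\Pi_{j,v}C_j\Pi_{j,v}.
$$
Applying $\operatorname{tr}_v$ to the $j$th term gives a spectral truncation of $\operatorname{tr}_vC_j$, and these sum to at most $\operatorname{tr}_vC$. Applying $\operatorname{tr}_{e\setminus v}$ to it gives an operator of norm at most $\mu_jh_j=2F$, by (7). This proves (a).

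(b) We have $\|R_j\|\le K$. Put $C_j'=R_jCR_j^\top=R_jC_jR_j^\top$. Then $\|C_j'\|\le K^2\mu_j$ and $\operatorname{tr}C_j'\le K^2\mu_jh_j^2$. For any $v\in e$, inequality (8) gives
$$
C_j'\preceq K\Big[(\mathrm{Id}-\Pi_{j,v})C_j(\mathrm{Id}-\Pi_{j,v})+\sum_{w\in e\setminus v}\Pi_{j,w}C_j\Pi_{j,w}\Big].
$$
After applying $\operatorname{tr}_v$, each term in the brackets has norm at most $2F$. For the first term, this is the definition of $\Pi_{j,v}$. For the others, it is (7), since $v\in e\setminus w$. Thus $\|\operatorname{tr}_vC_j'\|\le K^2\mu_jh_j$.

Lemma 4 now applies to $C_j'/(K^2\mu_j)$ with $h=h_j$. Take the maps $\Psi_\alpha$ to be $TR_j$, over all $j$ and all contractions $T$ supplied by that lemma. There are at most $K(J+1)(J+3)$ of them. Each gives a covariance that is balanced with parameter $4h_jK^2\mu_j=8K^2F$. ∎

#### C.1.3 Combining the Bounds

*Proof of Theorem 1.* Discard tensors with $C_e=0$, and put $F_e=\|C_e\|_{\rm F}$. Apply Lemma 5 to each $C_e$. The resulting maps are deterministic, so they preserve independence and centering of the summands. We have
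$$
\|\mathcal G\|_{\rm sdp}\le\sum_v\max_{\mathcal W\in\mathsf B}\sum_{e\ni v}\langle\Phi_{e,v}\mathcal G_e,\mathcal W_e\rangle+\sum_{e,\alpha}|\Psi_{e,\alpha}\mathcal G_e|_e. \tag{9}
$$
By Lemmas 3 and 5(b), the last sum has expectation at most $cK^2\ell^3\sum_e(\sqrt{F_e}+L_e)$.

Now fix a mode $v$ used by at least one tensor. For $e\ni v$, put
$$
b_e=\ell(\sqrt{F_e}+L_e),\qquad a_e^2=\sigma_v(C_e)^2+b_e^2,
$$
$$
\Delta_e=\mathrm{Id}+a_e^{-2}\operatorname{tr}_vC_e,\qquad Y_e=(\Phi_{e,v}\mathcal G_e)_{(v)}\,\Delta_e^{-1/2}.
$$
Then $\langle\rho,\Delta_e\rangle\le2$ for all $\rho\in\mathsf S_{e,v}$. By Lemma 5(a), $Y_e$ is a sum of independent centered matrices of norm at most $cb_e/\sqrt\ell$, and
$$
\|\mathbb EY_e^\top Y_e\|\le a_e^2,\qquad\|\mathbb EY_eY_e^\top\|\le cb_e^2 .
$$

Set $a=(\sum_{e\ni v}a_e^2)^{1/2}$, $\theta_e=a_e^2/a+b_e$ and $\theta=\sum_{e\ni v}\theta_e=a+\sum_{e\ni v}b_e$. Let $Y$ be the horizontal concatenation of the matrices $Y_e/\sqrt{\theta_e}$. Since $U_v$ is common to these tensors, Lemma 1(a) and Cauchy–Schwarz give
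$$
\sum_{e\ni v}\langle\Phi_{e,v}\mathcal G_e,\mathcal W_e\rangle\le\sqrt2\sum_{e\ni v}\|U_v^{1/2}Y_e\|_{\rm F}\le\sqrt{2\theta}\,\langle U_v,YY^\top\rangle^{1/2}\le\sqrt{2\theta}\,\|Y\| .
$$

The matrix $\mathbb EY^\top Y$ is block diagonal, with norm at most $\max_ea_e^2/\theta_e\le\theta$. Also $\|\mathbb EYY^\top\|\le c\sum_{e\ni v}b_e^2/\theta_e\le c\theta$. Each summand of $Y$ has norm at most $c\sqrt{\theta/\ell}$. Thus (5) gives $\mathbb E\|Y\|\le c\sqrt{\ell\theta}$.

The term of (9) for mode $v$ therefore has expectation at most
$$
c\sqrt\ell\,\theta\le c\sqrt\ell\Big[\Big(\sum_{e\ni v}\sigma_v(C_e)^2\Big)^{1/2}+2\sum_{e\ni v}b_e\Big].
$$
Summing over $v$ proves (3).

For the tail, we use Klein and Rio (2005, Theorem 1.1). Let $Z$ be the supremum of a countable family of sums of independent centered terms bounded by $L$, each sum having variance at most $s^2$. Their theorem states that
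$$
\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2(s^2+2L\,\mathbb EZ)+3Lx}\Big).
$$
Apply it to a countable dense subset of $\mathsf B$. Since $\|\mathcal W_e\|_{\rm F}\le1$, we may take $s^2=\sum_e\|C_e\|$ and $L=\max_eL_e$. The right side is at most $\exp(-u)$ for
$$
x=\sqrt{2u(s^2+2L\,\mathbb EZ)}+3Lu\le\mathbb EZ+s\sqrt{2u}+4Lu .
$$

For Gaussian tensors, write $C_e=\sum_i\operatorname{vec}(X_{e,i})\operatorname{vec}(X_{e,i})^\top$. Apply (3) to the sums $r^{-1/2}\sum_{t\le r}\sum_i\xi_{e,i,t}X_{e,i}$ with independent signs $\xi_{e,i,t}$. Their covariance is $C_e$, and their summands tend to zero as $r\to\infty$. The central limit theorem gives convergence in law. Bounded second moments give convergence of the expected norms. ∎

### C.2 Lower Bounds

*Proof of Theorem 2.*

(a) Form a random set $I$ of modes by including each independently with probability $1/K$. For $w\notin I$, let $x_w$ be a top unit eigenvector of $\Sigma_w$. For $v\in I$, let
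$$
g_v=\sum_{e:\,e\cap I=\{v\}}G_{e,(v)}\bigotimes_{w\in e\setminus v}x_w ,
$$
and choose a unit vector $x_v$ with $\langle x_v,g_v\rangle=\|g_v\|_2$. Then $\|\mathcal G\|_{\rm csp}\ge\sum_{v\in I}\|g_v\|_2$.

Given $I$, the vector $g_v$ is Gaussian with
$$
\mathbb E\|g_v\|_2^2=s_v:=\sum_{e:\,e\cap I=\{v\}}\sigma_v(C_e)^2 ,
$$
so $\mathbb E\|g_v\|_2\ge c\sqrt{s_v}$. The same formula gives $s_v=0$ for $v\notin I$.

Put $\bar s_v=\sum_{e\ni v}\sigma_v(C_e)^2$ and suppose it is positive. Then $\sqrt{s_v}\ge s_v/\sqrt{\bar s_v}$. For $v\in e$, the event $e\cap I=\{v\}$ has probability at least $1/(3K)$. Hence $\mathbb E_I\sqrt{s_v}\ge\sqrt{\bar s_v}/(3K)$, which proves (a).

(b) We pair the tensor with itself, in the spirit of Hayden and Winter (2008). Fix $M_v$ as in the definition of $\tau$, and put $A_v=M_v^{1/2}$. We claim that $(\bigotimes_vA_v)\mathcal Z\in\mathsf B$ whenever $\|\mathcal Z\|_{\rm F}\le1$.

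For a mode $v$, write $Z=Z_{(v)}$ and $A'=\bigotimes_{w\ne v}A_w$. Take
$$
U_v=A_v(ZZ^\top)^{1/2}A_v,\qquad\rho=A'(Z^\top Z)^{1/2}A' .
$$
The singular value decomposition of $Z$ verifies (1), and $\operatorname{tr}U_v\le\|M_v\|_{\rm F}\|Z\|_{\rm F}\le1$.

Since $A'$ is a Kronecker product of symmetric matrices, $\rho^{\Gamma_I}=A'((Z^\top Z)^{1/2})^{\Gamma_I}A'$. Partial transposition preserves the Frobenius norm. Hölder's inequality with Schatten exponents $4,2,4$ therefore gives
$$
\|\rho^{\Gamma_I}\|_{\rm tr}\le\|Z\|_{\rm F}\prod_{w\ne v}\|M_w\|_{\rm F}\le1 .
$$
This proves the claim. It follows that $\|\mathcal G\|_{\rm sdp}\ge\|(\bigotimes_vA_v)\mathcal G\|_{\rm F}$. Squaring and taking expectations proves (b).

(c) The upper bound is Theorem 1. Taking $M_v=\Sigma_v/\|\Sigma_v\|_{\rm F}$ gives $\tau(C)\ge\|C\|_{\rm F}$. Contracting all modes except $v$ with top eigenvectors gives $\mathbb E\|\mathcal G\|_{\rm csp}^2\ge\sigma_v(C)^2$. The lower bound follows from these two facts, part (b), and the equivalence of the first and second moments of a norm of a Gaussian vector. ∎

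*Proof of Theorem 3.* Suppose such an algorithm exists. Put $\sigma=\max_v\sigma_v(C)$ and $F=\|C\|_{\rm F}$.

The spectral norm is at least the length of a Gaussian vector $g$ with $\mathbb E\|g\|_2^2=\sigma^2$ and $\mathbb E\|g\|_2^4\le3\sigma^4$. By the Paley–Zygmund inequality, it is at least $\sigma/\sqrt{10}$ with probability at least $0.27$. This is incompatible with the algorithm's guarantee for large $N$ unless $\sigma\le\sqrt F$. So we may assume that the algorithm outputs at most $2N^{-\varepsilon}\sqrt F$ with probability at least $3/4$.

Let $\mu_{v,1}\ge\mu_{v,2}\ge\cdots$ be the eigenvalues of $\Sigma_v$, and let $r_v$ maximize $r\mu_{v,r}^2$. Summing the harmonic series gives $\|\Sigma_v\|_{\rm F}^2\le\ell\,r_v\mu_{v,r_v}^2$. Put $\mu=\prod_v\mu_{v,r_v}$, and let $\Pi$ project onto the tensor product of the spans of the top $r_v$ eigenvectors. Then
$$
C\succeq\mu\Pi,\qquad\mu\,(r_1\cdots r_K)^{1/2}\ge\ell^{-K/2}F .
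$$

Take an instance of the conjecture with these dimensions and exponent $\varepsilon/2$. Embed it mode by mode in the range of $\Pi$, multiply it by $\sqrt\mu$, and add an independent Gaussian tensor of covariance $C-\mu\Pi$. Without a spike, the result is centered Gaussian with covariance $C$. With a spike, it has an additional rank-one term of norm at least
$$
N^{-\varepsilon/2}\ell^{-K/4}\sqrt F>2N^{-\varepsilon}\sqrt F
$$
for large $N$. The inner product of the noise with the spike is symmetric, so the spectral norm then exceeds $2N^{-\varepsilon}\sqrt F$ with probability at least $1/2$. Thresholding the algorithm's output distinguishes the two cases with advantage at least $1/4$, contrary to the conjecture. ∎

### C.3 Excess Risk Bounds

*Proof of Theorem 4.* Let $\mathcal L_{\rm Train}$ be the objective in (2). For fixed $\mathcal W$, its expectation is $\mathcal L(\mathcal W)$. Since $\mathsf A\subseteq\mathsf B$, the excess risk is at most
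$$
\mathbb E\sup_{\mathcal W\in\lambda\mathsf B}\big(\mathcal L_{\rm Test}(\mathcal W)-\mathcal L_{\rm Train}(\mathcal W)\big). \tag{10}
$$

In the i.i.d. model, symmetrization and the contraction inequality bound (10) by
$$
\frac{2\Lambda}m\,\mathbb E\Big\|\Big(\lambda_e\sum_t\xi_{e,t}\mathcal X_{e,t}\Big)_{e}\Big\|_{\rm sdp},
$$
where the $\xi_{e,t}$ are independent signs. Theorem 1 applies with $C_e=\lambda_e^2m_eM_e$ and $L_e=\lambda_e$.

In the transductive model, generate each split by choosing a uniformly random perfect matching of the list. An independent sign for each pair then selects its training example. Condition on the matchings and fix an order within each pair.

The quantity $m(\mathcal L_{\rm Test}-\mathcal L_{\rm Train})$ is a Rademacher sum of differences of two losses. Separate the first and second members of the pairs, and apply contraction to each supremum. This bounds (10) by two terms of the form $(\Lambda/m)\,\mathbb E\|\mathcal G\|_{\rm sdp}$, each with $C_e\preceq2\lambda_e^2m_eM_e$ and $L_e=\lambda_e$. Both $\sigma_v$ and the Frobenius norm are monotone on positive semidefinite operators, so Theorem 1 gives the stated bound. ∎
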